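# The Price of Feigned Slowness in Asynchronous Multi-Agent Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ agents that face the same stochastic bandit at arbitrary times which only they observe. On-demand communication gives a slow agent much data in return for little, so a fast agent can gain by pretending to be slow. We ask how much group regret it costs to remove this incentive. Every protocol that removes it incurs, on some schedules, at least $2-2^{1-M}$ times the Lai–Robbins regret, even with unlimited communication. We then give a decentralized protocol without payments that is an asymptotic equilibrium on every schedule. It incurs at most $\min\{H_M,4\}$ times the Lai–Robbins regret, where $H_M$ is the harmonic number. The price is therefore exactly $3/2$ for two agents and is bounded uniformly in $M$.

## 1 INTRODUCTION

Advertising servers run by different firms, or clinics running the same trial, learn about one environment at irregular times. Each party sees its own traffic and bears the cost of its own exploration. When a party contributes little, its partners cannot tell whether it had few customers or left the exploration to them.

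Chen et al. (2023a) introduced a multi-agent bandit model with unknown, irregular pull times, together with the on-demand communication protocol `ODC`. Under `ODC`, one observation from a slow agent can be answered with the whole buffer of a fast agent. This saves messages, but an agent that hides all but one of its pulls can cut its regret from order $\log N$ to order $\log\log N$, where $N$ is the total number of pulls (Remark 1).

This paper asks: *how much group regret must be given up so that no agent gains by pretending to be slow?*

With synchronous agents nothing need be given up, since one agent can explore and broadcast. With asynchronous agents, that leader may be idle. Cutting off quiet agents also fails, because agents that really were idle must then repeat all the exploration. A good protocol has to adapt to reported activity without rewarding those who under-report it.

**Contributions.** Let $\rho_M$ be the best worst-case ratio of group regret to the Lai–Robbins bound among protocols that are asymptotic equilibria (§2). With $H_M=\sum_{r\le M}1/r$, we prove
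$$2-2^{1-M}\le\rho_M\le\min\{H_M,4\}.$$
The lower bound covers arbitrary protocols, and holds even if agents can do nothing worse than hide pulls. The upper bound allows agents to lie arbitrarily and uses $O(M^2\sqrt{\log N})$ short messages. Its main ingredient is a rule that fixes what an agent receives by simulating the system without that agent and one other. The bounds coincide for $M=2$. We do not determine $\rho_M$ exactly for $M\ge3$.

**Prior Work.** Asynchronous cooperative bandits have been studied with obedient agents (Chen et al., 2023a; Wang et al., 2025). For synchronous agents, a leader attains the Lai–Robbins constant (Wang et al., 2020).

Free riding on exploration goes back to Bolton and Harris (1999). Jung et al. (2020) show that copying another learner's most-pulled arm can give bounded regret, and Remark 1 adapts their strategy. The closest work is Barnea et al. (2026), who sustain collaboration as an exact Bayesian Nash equilibrium by controlling information flow. Their agents all pull in every round and actions are verifiable, so silence exposes a deviation. Here it does not. Chen et al. (2023b) obtain a factor-two mechanism for one-shot mean estimation, in which timing plays no role.

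Online cost sharing is studied by Brenner and Schäfer (2010), and with incentives for early arrival by Zhang et al. (2024). Those works allocate money, whereas regret cannot be refunded or charged to an idle agent. Making an agent's terms independent of its own report is a classical principle (Groves, 1973). We know of no earlier regret bounds for strategically reported pull times.

## 2 ASYNCHRONOUS BANDITS WITH PRIVATE PULL TIMES

There are agents $\mathcal A=\{1,\dots,M\}$, $M\ge2$, and $K\ge2$ Bernoulli arms. An instance $\mu\in(0,1)^K$ has a unique best arm $i^*$. With $\mathrm{kl}$ the Bernoulli relative entropy, write
$$\Delta_i=\mu(i^*)-\mu(i),\qquad \mathrm{kl}_i=\mathrm{kl}(\mu(i),\mu(i^*)),\qquad c=\sum_{i\ne i^*}\Delta_i/\mathrm{kl}_i .$$

A *schedule* fixes in advance the time slots at which each agent pulls. Agent $j$ has $N_j$ pulls, and $N=\sum_jN_j$. There are no collisions. An agent learns that it pulls in a slot only when the slot arrives, and nobody else observes its pulls or rewards. After the pulls of a slot, all agents may exchange reliable, authenticated messages.

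A *protocol* gives each agent a program. Programs may use $M$, $K$, agent indices, the slot number, and private or public randomness. They do not know the schedule or $N$.

Let $R_j$ be the expected regret of agent $j$, and let $R=\sum_jR_j$. Asymptotic notation refers to $N\to\infty$ with $M,K,\mu$ fixed. Bounds for protocols are uniform over schedules.

**Definition 1.** A protocol is *consistent* if $R\le N^{o(1)}$ on every instance. It has *ratio* at most $\rho$ if $R\le(\rho c+o(1))\log N$ on every instance.

A *deviation* of agent $j$ replaces its program by any other. A *concealment* is a special deviation. The agent hides some of its pull times, runs its prescribed program as though they did not exist, and chooses the hidden pulls as it likes.

**Definition 2.** Take a sequence of schedules with $N\to\infty$ and a deviation of agent $j$ for each. Let $R_j'$ be the resulting regret of $j$ when the others follow the protocol. The deviations are *consistent* if $R'_j\le N^{o(1)}$ on every instance. A protocol is *stable* if, for every agent and every consistent sequence of deviations,
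$$R_j\le R_j'+o(\log N)\quad\text{on every instance.}$$
It is *concealment-proof* if this holds for consistent sequences of concealments.

Deviations may thus be tailored to the schedule. Consistency excludes deviations such as always pulling arm 1, which win on some instances by guessing. Let $\rho_M$ be the infimum of the ratios of stable protocols. Learning without communication gives $\rho_M\le M$, and the bound of Lai and Robbins (1985) gives $\rho_M\ge1$.

We use one algorithmic result. In $L$ pulls, the anytime algorithm `KL-UCB` pulls each $i\ne i^*$ at most
$$(1/\mathrm{kl}_i+o(1))\log L\qquad(L\to\infty)\tag{1}$$
times in expectation (Garivier and Cappé, 2011).

## 3 ALGORITHM DESIGN

In §3.1 we present Quota-Based Communication (`QBC`), which takes a quota rule as a parameter. Two rules follow in §3.2 and §3.3.

### 3.1 `QBC`: Quota-Based Communication Protocol

An agent with $n$ pulls needs to know the best arm with error probability about $1/n$. We think of this as a need for $\log n$ units of evidence. A unit costs regret $c$ to produce and can be copied freely. `QBC` decides who produces the units and who receives them.

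**Tests.** Test number $m\ge1$ has *weight* $w_m=2m-1$, so the first $m$ tests weigh $m^2$ in total. It runs a fresh copy of `KL-UCB` for $L_m=\lceil e^{w_m+\sqrt m}\rceil$ pulls. Its *vote* is the arm chosen at a uniformly random one of these pulls. This recommendation rule appears in Bubeck et al. (2009), and exchanging votes appears in Hillel et al. (2013). Each agent has one sequence of *shared* tests and another of *reserve* tests. Tests can be paused.

**Levels.** After $n$ pulls, agent $j$ is in *stage* $m=\lceil\sqrt{\log(n+1)}\rceil$ and has *level* $d_j=m^2$. A pull raises the stage by at most one. Agents announce every rise, and these notices also serve as demands for votes.

**Quotas.** A *climb* is a finite sequence of steps, each raising one agent's level, with all levels starting at zero. Write $d_j(s)$ for the level after step $s$, and $F(s)=\max_jd_j(s)$.

**Definition 3.** A *quota rule* assigns quotas $x_{k\to j}(s)$, $k\ne j$, that start at zero and are nondecreasing in $s$. They depend on the first $s$ steps and on a public random seed with finitely many values. The *allowance* and *duty* of agent $j$ are
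$$A_j(s)=\sum_{k\ne j}x_{k\to j}(s),\qquad p_j(s)=\max_{0\le s'\le s}\big(d_j(s')-A_j(s')\big).\tag{2}$$
The rule is *admissible* if, for every climb and seed:

- **(Q1)** $x_{k\to j}$ depends only on the subsequence of steps by agents other than $j$.
- **(Q2)** $x_{k\to j}(s)\le p_k(s)$ for all $s$.

Note that $0\le p_j\le d_j$. The duty $p_j$ changes only at $j$'s own steps, and by at most the rise in its level. Condition (Q1) says that hiding pulls cannot increase what an agent may receive. Condition (Q2) says that the promised evidence is produced however the recipient behaves.

> **Algorithm 1: `QBC` for agent $j$, in each slot**
>
> 1. If $j$ pulls in this slot, apply the first case that holds.
>    - (a) Some shared test $m$ with $m^2\le p_j$ is unfinished: continue the first such test.
>    - (b) The own and received votes for some arm weigh at least $d_j$: pull such an arm.
>    - (c) Otherwise, continue the first unfinished reserve test.
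> 2. If $d_j$ has risen, send a notice to every other agent.
> 3. Append this slot's rises to the climb, in order of agent index. Update quotas and duties.
> 4. To each $k\ne j$ send, in order, the unsent votes of $j$'s finished shared tests $m$ with $m^2\le\min\{x_{j\to k},d_k\}$.

### 3.2 `RP-QBC`: Random Priority with `QBC`

Draw a uniformly random public order of the agents. Set $x_{k\to j}=p_k$ if $k$ precedes $j$, and $x_{k\to j}=0$ otherwise. Duties are computed along the order. This is an online form of the random-order division of airport costs (Littlechild and Owen, 1973).

If the agents climb to level $F$ one after another, the $r$-th has duty $F$ with probability $1/r$, and zero otherwise. The total is $H_MF$ in expectation, so a bound independent of $M$ needs another rule.

### 3.3 `LTO-QBC`: Leave-Two-Out with `QBC`

For $S\subseteq\mathcal A$, the *shadow system* on $S$ keeps numbers $h_k^S$, $k\in S$, initially zero, and their sum $\theta^S$. When $k\in S$ steps to level $d$,
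$$h_k^S\leftarrow h_k^S+\tfrac12\big(d-\theta^S-h_k^S\big)^+ .\tag{3}$$
Steps by agents outside $S$ are ignored. The superscripts $-j$ and $-j,-k$ denote the sets $\mathcal A\setminus\{j\}$ and $\mathcal A\setminus\{j,k\}$. The allowance of $j$ is
$$A_j=\min_{k\ne j}\theta^{-j,-k}.\tag{4}$$
Whenever $A_j$ rises, the increase is assigned to the quotas $x_{k\to j}$ in order of $k$, subject to the caps $x_{k\to j}\le h_k^{-j}$. Appendix B.4 shows that the caps leave enough room.

Leaving out $j$ gives (Q1). Leaving out a second agent gives (Q2): no single agent, however fast, can relieve the others of the duties on which its own allowance rests.

If the agents climb to $F$ one after another, each halves the gap $F-\theta$. Their duties are $F,F,F/2,F/4,\dots$, with sum below $3F$.

## 4 ANALYSIS OF REGRET AND COMMUNICATION COMPLEXITY

### 4.1 Regret Results

**Theorem 1 (Stability and Group Regret under `QBC`).** *With any admissible quota rule, `QBC` is stable. If $p_j$ is the final duty of agent $j$, then*
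$$R_j\le c\,\mathbb E[p_j]+o(\log N).\tag{5}$$
*Both rules of §3 are admissible, and:*

*(a) `RP-QBC` has ratio at most $H_M$;*

*(b) `LTO-QBC` has ratio at most $4$.*

**Theorem 2 (Group Regret Lower Bound).** *For every consistent, concealment-proof protocol and every instance,*
$$\limsup_{N\to\infty}\ \sup_{\text{schedules with }N\text{ pulls}}\frac{R}{c\log N}\ \ge\ 2-2^{1-M}.$$

The proofs are in Appendices B and C. Since stable protocols are concealment-proof, we obtain the following.

**Corollary 1.** $2-2^{1-M}\le\rho_M\le\min\{H_M,4\}$. *In particular, $\rho_2=3/2$.*

**Remark 1** (Feigned slowness under `ODC`). Run `UCB-ODC` with unit buffer thresholds, $\delta=1/N$ and $\alpha\ge3$, on two agents that pull in every slot. Its regret is logarithmic (Chen et al., 2023a, Theorem 1). By Lemma 1 below and symmetry, each agent has regret $\Omega(\log N)$.

Let agent 2 hide every pull except the one at $t_0=\lceil\log^2N\rceil$, using `KL-UCB` before then. Its single message releases agent 1's buffer. With probability at least $1-2Kt_0N^{-\alpha}$, agent 1's confidence intervals have held so far, and it has pulled each $i\ne i^*$ at most $1+2\alpha\log N/\Delta_i^2$ times. For large $N$, the most frequent arm in the buffer is then $i^*$. By pulling that arm from then on, agent 2 has total regret $O(\log\log N)$.

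**Remark 2** (Privacy causes the loss). Suppose everyone sees who pulls in each slot, so that steps are observed rather than announced. Take $x_{k\to j}=p_k$ for all $k\ne j$. A step by $j$ changes the total duty $P$ to $\max\{P,d_j\}$, so $P=F$. The proof of Theorem 1 uses (Q1) only to ensure that a deviator cannot change its own quotas, which is now automatic. This protocol is therefore stable with ratio $1$.

**Remark 3** (Participation). Since $p_j\le d_j$, (5) gives $R_j\le c\log(N_j+1)+o(\log N)$. To leading order, no agent does worse than it would alone.

### 4.2 Communication Complexity

**Theorem 3 (Communication Complexity under `QBC`).** *`QBC` sends at most*
$$2(M-1)\sum_j\big\lceil\sqrt{\log(N_j+1)}\big\rceil$$
*messages, each a bare notice or one arm index.*

*Proof.* An agent whose final stage is $m$ sends each other agent $m$ notices and at most $m$ votes. ∎

## 5 CONCLUSION AND FUTURE DIRECTION

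When pull times are private, the Lai–Robbins constant is incompatible with honest reporting. The loss is a factor of exactly $3/2$ for two agents and at most $4$ for any number of agents.

Our guarantees are asymptotic, and their lower-order terms depend on the instance and on $M$. Stability concerns one deviator at a time and treats messages as costless to the sender. The main open problem is the exact value of $\rho_M$ for $M\ge3$, and in particular whether it tends to $2$.

## References

- I. Barnea, O. Schlisselberg, Y. Mansour (2026). Collaborating in multi-armed bandits with strategic agents. arXiv:2605.13145.
- P. Bolton, C. Harris (1999). Strategic experimentation. *Econometrica*.
- J. Brenner, G. Schäfer (2010). Online cooperative cost sharing. *CIAC*.
- S. Bubeck, R. Munos, G. Stoltz (2009). Pure exploration in multi-armed bandits problems. *ALT*.
- Y.-Z. J. Chen, L. Yang, X. Wang, X. Liu, M. Hajiesmaili, J. C. S. Lui, D. Towsley (2023a). On-demand communication for asynchronous multi-agent bandits. *AISTATS*.
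- Y. Chen, X. Zhu, K. Kandasamy (2023b). Mechanism design for collaborative normal mean estimation. arXiv:2306.06351.
- A. Garivier, O. Cappé (2011). The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*.
- T. Groves (1973). Incentives in teams. *Econometrica*.
- E. Hillel, Z. Karnin, T. Koren, R. Lempel, O. Somekh (2013). Distributed exploration in multi-armed bandits. *NeurIPS*.
- C. Jung, S. Kannan, N. Lutz (2020). Quantifying the burden of exploration and the unfairness of free riding. *SODA*.
- T. L. Lai, H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*.
- T. Lattimore, C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- S. C. Littlechild, G. Owen (1973). A simple expression for the Shapley value in a special case. *Management Science*.
- P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra, A. Russo (2020). Optimal algorithms for multiplayer multi-armed bandits. *AISTATS*.
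- X. Wang et al. (2025). Asynchronous multi-agent bandits: Fully distributed vs. leader-coordinated algorithms. *SIGMETRICS*.
- J. Zhang, Y. Zhang, Y. Ge, D. Zhao, H. Fu, Z. G. Tang, P. Lu (2024). Incentives for early arrival in cost sharing. arXiv:2410.18586.

## A AUXILIARY LEMMAS

The first lemma is the Lai–Robbins argument with side information.

**Lemma 1.** *Fix $\mu$ and a sequence of learners indexed by $N\to\infty$. Each makes $n\in[1,N]$ pulls, using its own rewards, independent randomness, and a signal. The signal is a function of a separate bandit experiment of fixed length on the same instance. Under $\mu$, that experiment pulls each $i\ne i^*$ at most $A/\mathrm{kl}_i+o(\log N)$ times in expectation. Both $n$ and $A$ may depend on $N$. If the learners have regret at most $N^{o(1)}$ on every instance, their regret on $\mu$ is at least*
$$c(\log n-A)-o(\log N).$$

*Proof.* Fix $i\ne i^*$ and $y\in(\mu(i^*),1)$. Obtain $\mu'$ by changing $\mu(i)$ to $y$. Let $n(i)$ count the learner's pulls of $i$. Let $J$ be the relative entropy between the laws of the signal and the learner's history under $\mu$ and $\mu'$. The chain rule and data processing give
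$$J\le\big(\mathbb E_\mu n(i)+A/\mathrm{kl}_i+o(\log N)\big)\,\mathrm{kl}(\mu(i),y).$$

For $B=\{n(i)>n/2\}$, Markov's inequality and the regret assumption give $\mathbb P_\mu(B)+\mathbb P_{\mu'}(B^c)\le N^{o(1)}/n$. By the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2), this sum is at least $e^{-J}/2$. Hence $J\ge\log n-o(\log N)$.

Let $y\downarrow\mu(i^*)$. Since $0\le\log n\le\log N$, we get $\mathbb E_\mu n(i)\ge(\log n-A)/\mathrm{kl}_i-o(\log N)$. Multiply by $\Delta_i$ and sum over $i$. ∎

For the analysis of `QBC`, draw the outcomes of all $2M$ infinite test sequences in advance, independently. Let $Z$ be the total weight of all votes different from $i^*$. Let $D=\lceil\sqrt{\log(N+1)}\rceil^2=(1+o(1))\log N$, which bounds every level.

**Lemma 2.** *(a) Test $m$ has expected regret $O(w_m)$. Uniformly in $x\in[0,D]$, the tests of one sequence with $m^2\le x$ pull each $i\ne i^*$ at most $x/\mathrm{kl}_i+o(\log N)$ times in expectation.*

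*(b) $\mathbb E e^Z<\infty$.*

*Proof.* Part (a) follows by summing (1), since $\log L_m=(1+o(1))w_m$. For (b), the vote of test $m$ is wrong with probability $\varepsilon_m=O(w_m/L_m)$. Thus $\varepsilon_me^{w_m}=O(me^{-\sqrt m})$ is summable, and $\mathbb Ee^Z\le\prod_m(1+\varepsilon_me^{w_m})^{2M}<\infty$. ∎

## B PROOF OF THEOREM 1

### B.1 Proof of the Regret Bound (5)

An agent may stop pulling before it completes its duty. We first show that little evidence is missing as a result.

**Lemma 3.** *There is an absolute constant $C$ such that, at the start of every slot, the shared votes held by agent $j$, its own included, weigh at least $d_j-CM\sqrt D$.*

*Proof.* A complete stage $m\ge1$ contains $\lfloor e^{m^2}\rfloor-\lfloor e^{(m-1)^2}\rfloor$ pulls. This exceeds $L_1+\dots+L_m$ for all $m\ge m_0$, an absolute constant. Shared tests have priority, so an agent $k$ in stage $m>m_0$ has finished all the tests that were due in stage $m-1$.

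Its duty then was at least $p_k-(2m-1)$. Since $\lfloor\sqrt x\rfloor^2\ge x-2\sqrt x$, its finished shared tests weigh at least $p_k-4m$. For $m\le m_0$ we have $p_k\le m_0m$. In both cases the finished weight is at least $p_k-C\sqrt D$, where $C=\max\{4,m_0\}$.

Put $y_k=\min\{x_{k\to j},d_j\}$. By (Q2), $y_k\le p_k$, so $j$ has received weight at least $y_k-C\sqrt D$ from $k$. The lemma follows because
$$p_j+\sum_{k\ne j}y_k\ge p_j+\min\{A_j,d_j\}\ge d_j.\qquad∎$$

We now bound the regret from each case of Algorithm 1.

*Case (a).* Given the schedule and seed, the final duty is deterministic. By Lemma 2(a), shared tests cost at most $c\,\mathbb E[p_j]+o(\log N)$.

*Case (b).* A suboptimal pull in stage $m$ requires $Z\ge m^2$. This has probability at most $e^{-m^2}\mathbb Ee^Z$, and the stage has at most $e^{m^2}$ pulls. Summing over stages gives regret $O(\sqrt D)$.

*Case (c).* When reserve test $m$ starts, the agent holds reserve votes of weight $(m-1)^2$, yet its votes for $i^*$ weigh less than $d_j$. By Lemma 3,
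$$(m-1)^2<Y:=Z+CM\sqrt D.$$
The event that this test starts is independent of the test's own outcomes. By Lemma 2, reserve tests therefore cost at most
$$O\Big(\sum_mw_m\,\mathbb P\big((m-1)^2<Y\big)\Big)=O\big(\mathbb E(\sqrt Y+1)^2\big)=O(\sqrt D).$$

Adding the three cases proves (5).

### B.2 Proof of Stability

Take a consistent sequence of deviations by $j$, and condition on the seed. There are finitely many seed values, each of fixed positive probability, so consistency survives the conditioning. Let $p_j$ be the final duty under honest play. By (5), it suffices to show that $R'_j\ge cp_j-o(\log N)$.

We may assume $p_j>0$. Then $p_j=d_j(s)-A_j(s)$ for some step $s$ by $j$ in the honest climb. Suppose this step follows $j$'s $n$-th pull, made in slot $t$. The definition of levels gives $d_j(s)\le\log n+O(\sqrt{\log N})$.

Consider what the deviator receives before slot $t$. The notices of the other agents are fixed by the schedule. By (Q1), the quotas $x_{k\to j}$ are the same as under honest play, even if $j$ sends different notices to different agents. Every vote it receives therefore belongs to the fixed family
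$$V=\{\text{vote of }k\text{'s shared test }m:\ k\ne j,\ m^2\le x_{k\to j}(s)\}.$$

Shared tests have priority and deterministic lengths, and duties depend only on notices. Delivery times are thus determined by the schedule, the seed and $j$'s own messages. Votes sent by $j$ affect only cases (b) and (c) of the other agents, whose outcomes are never transmitted.

It follows that $j$'s first $n$ pulls can be simulated by a single learner with signal $V$. By Lemma 2(a), Lemma 1 applies with $A=A_j(s)$. It gives
$$R'_j\ge c(\log n-A_j(s))-o(\log N)\ge cp_j-o(\log N).$$
This proves stability.

By (5) and $F\le D$, parts (a) and (b) now reduce to checking admissibility and bounding $\mathbb E\sum_jp_j$ by $H_MF$ and $4F$, respectively.

### B.3 Proof of Theorem 1(a)

Condition (Q2) is immediate. By induction along the order, $p_k$ depends only on the steps of $k$ and its predecessors. This gives (Q1).

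If $k$ precedes $j$, then $A_j\ge A_k+p_k\ge d_k$ at every step. Choose $s$ with $p_j=d_j(s)-A_j(s)$. Every $z\in(A_j(s),d_j(s)]$ is then reached by $j$ before any of its predecessors. Hence $p_j$ is at most the length of the set of $z\in(0,F]$ with this property.

Fix $z$. The $r$-th agent to reach $z$ has the property exactly when it precedes the $r-1$ earlier ones, which has probability $1/r$. Integrating over $z$ gives $\mathbb E\sum_jp_j\le H_MF$. ∎

### B.4 Proof of Theorem 1(b)

**Lemma 4.** *For every $S\subseteq\mathcal A$, every $j\in S$ and every step $s$:*

*(a) $h_j^S(s)=\max_{s'\le s}\big(d_j(s')-\theta^S(s')\big)$, and $\theta^S(s)\le F(s)$;*

*(b) $0\le\theta^S(s)-\theta^{S\setminus\{j\}}(s)\le h_j^S(s)$.*

*Proof.* (a) After a step by $j$, (3) gives $h_j^S+\theta^S\ge d_j$, with equality if $h_j^S$ increased. The inequality persists until $j$'s next step, because both terms are nondecreasing. So $h_j^S$ is at least the stated maximum, and its last increase (or $s'=0$) gives equality. Whenever $\theta^S$ increases, the same equality shows that it is at most the mover's level.

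(b) Use primes for the system on $S\setminus\{j\}$. We show by induction that
$$\theta\ge\theta'\quad\text{and}\quad h_k\le h_k'\ \text{ for all }k\in S\setminus\{j\}.$$
A step by $j$ can only raise $h_j$ and $\theta$. A step by $k\in S\setminus\{j\}$ to level $d$ acts in each system as
$$(h_k,\theta)\mapsto\Big(\max\big\{h_k,\tfrac{d-\theta+h_k}2\big\},\ \max\big\{\theta,\tfrac{d+\theta-h_k}2\big\}\Big).$$
The first coordinate is nondecreasing in $h_k$ and nonincreasing in $\theta$. The second is nondecreasing in $\theta$ and nonincreasing in $h_k$. Both inequalities are therefore preserved. Finally, $\theta=h_j+\sum_{k\ne j}h_k\le h_j+\theta'$. ∎

**Admissibility.** By Lemma 4(b), $A_j\le\theta^{-j}=\sum_{k\ne j}h_k^{-j}$. The caps are nondecreasing, so every increase of $A_j$ can be assigned. No system used for $j$'s quotas contains $j$, which gives (Q1).

For $k\ne j$, we have $A_k\le\theta^{-k,-j}\le\theta^{-j}$. Lemma 4(a) then gives (Q2):
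$$p_k(s)\ge\max_{s'\le s}\big(d_k(s')-\theta^{-j}(s')\big)=h_k^{-j}(s)\ge x_{k\to j}(s).$$

**Total duty.** Define $\varphi_j=\min_{k\ne j}\theta^{-k}$ and $g_j=\max_{k\ne j}h_j^{-k}$. By Lemma 4(a),
$$g_j(s)=\max_{s'\le s}\big(d_j(s')-\varphi_j(s')\big).$$
For every $k\ne j$, both parts of Lemma 4 give
$$d_j-\theta^{-j,-k}\le d_j-\theta^{-k}+h_j^{-k}\le2h_j^{-k}\le2g_j.$$
Since $g_j$ is nondecreasing, (2) and (4) yield $p_j\le2g_j$.

Let $\Phi$ be the sum of the two smallest of $\theta^{-1},\dots,\theta^{-M}$. We claim that $\sum_jg_j\le\Phi$. Both sides start at zero, and $\Phi$ is nondecreasing. A step by $j$ changes no $g_l$ with $l\ne j$.

Suppose the step raises $g_j$, and mark values after it with a hat. Then $\hat g_j=\hat d_j-\hat\varphi_j$. Choose $k\ne j$ with $\hat\theta^{-k}=\hat\varphi_j$. Lemma 4(a) gives $\hat h_j^{-k}\ge\hat g_j$, while $h_j^{-k}\le g_j$. Therefore
$$\hat g_j-g_j\le\hat h_j^{-k}-h_j^{-k}=\hat\theta^{-k}-\theta^{-k}\le\hat\varphi_j-\varphi_j.$$

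Now $\Phi=\varphi_j+\min\{\theta^{-j},\psi_j\}$, where $\psi_j$ is the second smallest of the $\theta^{-k}$ with $k\ne j$, or $\infty$ if $M=2$. The minimum is nondecreasing, so $\hat\varphi_j-\varphi_j\le\hat\Phi-\Phi$. This proves the claim.

By Lemma 4(a), $\Phi\le2F$. Hence $\sum_jp_j\le2\Phi\le4F$. ∎

## C PROOF OF THEOREM 2

The idea is that the first agent can hide its early pulls, pose as the last arrival, and still use the hidden evidence later. To deter this, late arrivals must explore even when enough evidence already exists.

Fix $\mu$ and let $\rho$ be the limit superior in the theorem. We may assume it is finite. Fix an integer $Q\ge1$.

**Turn-taking schedules.** Divide time into blocks of $n$ slots. For a list $a=(a_1,\dots,a_r)$ of distinct agents and a shift $q\in\{0,\dots,Q\}$, let $\sigma_n(a,q)$ be the schedule in which $a_l$ pulls throughout block $q+l$, with no other pulls. Let $P_n(a,q)$ be the regret of the last agent $a_r$, divided by $c\log n$.

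These finitely many sequences are bounded. Pass to a subsequence of $n$ along which each has a limit $P(a,q)\in[0,\rho]$. Programs do not see future pull times, so the normalized regret of $a_l$ on $\sigma_n(a,q)$ tends to $P((a_1,\dots,a_l),q)$. Consequently,
$$\sum_{l=1}^rP((a_1,\dots,a_l),q)\le\rho,\qquad P((a_1),q)\ge1.\tag{6}$$
The second inequality is Lemma 1 with no signal.

**Lemma 5.** *For $r\ge2$ and $q<Q$,*
$$\sum_{l=2}^rP((a_1,\dots,a_l),q)+P((a_2,\dots,a_r,a_1),q+1)\ge1.$$

*Proof.* Write $j=a_1$. Let $U$ denote the sum and $W$ the remaining term. Extend $\sigma_n(a,q)$ by letting $j$ also pull throughout block $q+r+1$, and then for $n'=\lfloor n^2/\log^2n\rfloor$ further slots. On this schedule $\log N=(2+o(1))\log n$.

Apply Lemma 1 to the whole group, viewed as one learner. Honest play has group regret at least $(2-o(1))c\log n$. The extension does not change the regret of $a_2,\dots,a_r$, so
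$$R_j\ge(2-U-o(1))\,c\log n.\tag{7}$$

Now let $j$ use the following concealment.

1. Hide the first $n$ pulls and run `KL-UCB` on them. Let $v$ be the arm at a uniformly random one of these pulls.
2. Reveal the next $n$ pulls. Let $v'$ be the arm at a uniformly random one of them.
3. Hide the last $n'$ pulls. If $v=v'$, always pull $v$. Otherwise run a fresh `KL-UCB`.

The programs experience exactly the schedule $\sigma_n((a_2,\dots,a_r,a_1),q+1)$. They never see the hidden rewards, so $v$ and $v'$ are independent.

On any instance, let $\tilde R$ be $j$'s regret in phase 2. Consistency of the protocol gives $\tilde R\le n^{o(1)}$. The arms $v$ and $v'$ are suboptimal with probabilities $O(\log n/n)$ and $O(\tilde R/n)$, respectively. Phase 3 therefore costs at most
$$n'\cdot O\Big(\frac{\tilde R\log n}{n^2}\Big)+O\Big(\frac{\log n+\tilde R}{n}\Big)\cdot O(\log n)=O\Big(\frac{\tilde R}{\log n}\Big)+o(1).$$
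Phase 1 costs $O(\log n)$, so the concealment is consistent.

On $\mu$, we have $\tilde R=(W+o(1))c\log n$, and phase 3 costs $O(1)$. Together with (1) for phase 1,
$$R'_j\le(1+W+o(1))\,c\log n.$$
The protocol is concealment-proof, so (7) gives $2-U\le1+W$. ∎

**Averaging.** Let $\bar P_r$ be the mean of $P(a,q)$ over all lists $a$ of length $r$ and all $q\in\{0,\dots,Q-1\}$. Put $G_r=\sum_{l=2}^r\bar P_l$, so that $G_1=0$.

Rotation permutes the lists, and replacing $q$ by $q+1$ changes the mean by at most $\rho/Q$. Averaging Lemma 5 thus gives $G_r+\bar P_r\ge1-\rho/Q$. Since $\bar P_r=G_r-G_{r-1}$,
$$G_r\ge\tfrac12\big(G_{r-1}+1-\rho/Q\big),\qquad\text{and so}\qquad G_M\ge(1-\rho/Q)(1-2^{1-M}).$$

Averaging (6) gives $\rho\ge\bar P_1+G_M\ge1+(1-\rho/Q)(1-2^{1-M})$. Letting $Q\to\infty$ yields $\rho\ge2-2^{1-M}$. ∎
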